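\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\KCE}{\mathrm{KCE}}
\newcommand{\SKCE}{\mathrm{SKCE}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Optimal calibration tests for probabilistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic model is calibrated if the targets follow the distributions that it predicts. Widmann, Lindsten and Zachariah gave kernel tests of this property for general targets, with asymptotic guarantees. In this paper we determine, up to constants, the smallest calibration error that can be detected from $n$ observations. We consider predictions with $D$ parameters and targets in $\R^d$, and measure the error with test functions of any H\"older smoothness $\gamma>0$. The minimax rate is
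\[
\max\big\{n^{-1/2}(\log n)^{\kappa},\; n^{-2\gamma/(D+d)},\; n^{-3\gamma/(2D+d)}\big\}.
\]
Here $\kappa=0$ unless $D+d=4\gamma$, in which case $\kappa=1/4$ for integer $\gamma$ and $\kappa=3/4$ otherwise. Our assumptions concern only the family of distributions that the model can output; the distribution of the data is arbitrary. The rate is attained by a kernel calibration test that is valid in finite samples and runs in time $O(n\log n)$. For $D+d>2\gamma$ the earlier tests miss this rate by a power of $n$, whichever fixed bounded kernel they use.
\end{abstract}

\section{Introduction}

A probabilistic model answers a feature $X$ with a distribution $P_X$ for a target $Y$. Whether this answer can be taken at face value is a question of calibration. If a model issues the same distribution for tomorrow's temperature on many days, then the temperatures that follow should look like a sample from it. We use the formalization of \citet{Widmann2021}.

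\begin{definition}\label{def:cal}
Model $P$ is calibrated if $\Prob(Y\in\cdot\mid P_X)=P_X$ almost surely.
\end{definition}

\citet{Widmann2021} measure calibration by comparing the laws of $(P_X,Y)$ and $(P_X,Z_X)$, where $Z_X\sim P_X$, on a class $\cF$ of test functions. When $\cF$ is the unit ball of a reproducing kernel Hilbert space (RKHS), this gives the kernel calibration error (KCE). Their main result is a family of calibration tests, derived from the limit laws of unbiased estimators of the squared KCE. The tests are asymptotically valid and, for characteristic kernels, eventually detect any fixed uncalibrated model. This does not tell us how much miscalibration can go unnoticed at a given sample size. The authors name the choice of kernel, and calibration errors based on optimal transport, as directions for further work.

Later kernel methods treat unnormalized predictions \citep{Glaser2023} or compare conditional distributions directly \citep{Chatterjee2024,Moskvichev2025}. Sharp results on power mostly concern classification. \citet{Lee2023} find the minimax rate for the $\ell_2$ expected calibration error when the unknown calibration function is smooth. For binary targets, the lower distance to calibration \citep{Blasiok2023} can be tested without such an assumption \citep{Hu2024}, and \citet{ChatterjeeBarber2026} give a consistent finite-sample test based on ranks. For real-valued targets, minimax tests exist for the weaker property that the probability integral transform is uniform \citep[see][]{Kipnis2026}. We know of no published minimax rate for Definition~\ref{def:cal} with continuous targets.

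The closest results concern goodness-of-fit and two-sample testing. \citet{DoBa2011} study these problems in the Wasserstein distance. \citet{Tang2023} use a truncated negative Besov norm to compare two densities under smooth test functions. \citet{LeeKimPark2026} characterize the Wasserstein goodness-of-fit rate for bounded densities and show that a logarithmic factor is necessary in dimension four. Calibration lies between the two problems. Under the null hypothesis the law of the target given the prediction is known, but the law of the prediction is unknown and may be singular.

Our \emph{main contribution} is the minimax rate of calibration testing for all H\"older classes $\cF$, including the logarithmic factors (Theorem~\ref{thm:main}). It is attained within the KCE framework, by a multiscale kernel that is fitted to half of the predictions. The test controls its level at every sample size and takes near-linear time. We also prove that the tests of \citet{Widmann2021} cannot match it with any fixed bounded kernel (Theorem~\ref{thm:fixed}).

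For example, consider a model that predicts the mean and variance of a scalar Gaussian, and measure miscalibration by the Wasserstein distance to calibration. The new test detects every error larger than a constant times $n^{-1/2}$. The earlier tests miss some errors of order $n^{-1/3}$ for every fixed bounded kernel. With the kernel of their experiments, they miss some of order $(\log n)^{-1/2}$.

\section{Calibration error: The H\"older scale}

Let the targets take values in $\R^d$, and let the predictions belong to a family $\{p_\theta:\theta\in\Theta\}$. Here $\Theta\subset[0,1]^D$ is a Borel set, $\theta\mapsto p_\theta$ is injective and measurable, and $D,d\geq1$. Put $s=D+d$ and $\langle y\rangle=1+|y|$.

We identify $P_X$ with its parameter $\theta$. Let $\nu$ be the law of $(\theta,Y)$, let $\pi$ be the law of $\theta$, and let $\mu$ be the law of $(\theta,Z)$ with $Z\mid\theta\sim p_\theta$. The model is calibrated if and only if $\Delta\coloneqq\nu-\mu$ vanishes. We write $\Delta f=\int f\,\mathrm d\Delta$, and similarly for other measures. The data $(\theta_1,Y_1),\dots,(\theta_n,Y_n)$ are i.i.d.\ with law $\nu$, and $n\ge4$.

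\begin{definition}
Let $\gamma>0$ and $r=\lceil\gamma\rceil-1$. Let $\cF_\gamma$ consist of the functions on $\R^s$ whose partial derivatives of orders $0,\dots,r$ are bounded by $1$, and whose partial derivatives of order $r$ are $(\gamma-r)$-H\"older with constant $1$. The H\"older calibration error is
\[
\CE_\gamma\coloneqq\sup_{f\in\cF_\gamma}\big|\E f(\theta,Y)-\E f(\theta,Z)\big|=\sup_{f\in\cF_\gamma}|\Delta f|.
\]
\end{definition}

This is an instance of the error $\CE_\cF$ of \citet[Definition~2]{Widmann2021}, and it vanishes exactly for calibrated models. We use two assumptions, the first for the upper bound and the second for the lower bounds.
\begin{itemize}
\item[(A1)] There are a known measure $R$ on $\R^d$ and constants $K<\infty$ and $q>3d/2$ such that $p_\theta\le R$ for all $\theta$, and $R(y+[0,1]^d)\le K\langle y\rangle^{-q}$ for all $y$.
\item[(A2)] There are full-dimensional cubes $\Theta_0\subset\Theta$ and $\mathcal Y_0\subset\R^d$ and a constant $c_0\in(0,1)$ such that $p_\theta\ge c_0\,\mathrm{Unif}(\mathcal Y_0)$ for all $\theta\in\Theta_0$.
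\end{itemize}
Both can be checked from the output family alone, and neither restricts $\nu$. The measure $R$ may have atoms or be singular, and $\theta\mapsto p_\theta$ need not be continuous. After adding $\langle y\rangle^{-q}\mathrm dy$ to $R$, we may assume that $R\ge\langle y\rangle^{-q}\mathrm dy$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $D,d,\gamma$, the output family, and the prescribed error probabilities. They never depend on $n$, $\nu$, or the data.

For $\gamma=1$ we obtain the Dudley metric, up to a factor of two. It has a direct interpretation. Let $W$ be the Wasserstein distance for the cost $\min\{1,|y-y'|\}$. Define the distance to calibration by $\mathrm{dCE}\coloneqq\inf\E W(P_X,P')$, where the infimum is over all random distributions $P'$, coupled with $(P_X,Y)$, that satisfy $\Prob(Y\in\cdot\mid P')=P'$. The next lemma carries over an argument that \citet{Gopalan2026} give for binary targets.

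\begin{lemma}\label{lem:dce}
If $W(p_\theta,p_{\theta'})\asymp|\theta-\theta'|$ on $\Theta$, then $\mathrm{dCE}\asymp\CE_1$.
\end{lemma}

All proofs are in the appendices.

\section{Kernel calibration error}

For a bounded kernel $k$ with RKHS $\mathcal H$, the KCE is $\KCE_k=\|\int k(x,\cdot)\,\Delta(\mathrm dx)\|_{\mathcal H}$, and $\SKCE_k=\KCE_k^2$. We look for a kernel whose KCE dominates $\CE_\gamma$ and can still be estimated accurately. The accuracy we aim for is
\begin{equation}\label{eq:rate}
\eps=\eps_n\coloneqq\max\Big\{\frac{(\log n)^\kappa}{\sqrt n},\;n^{-\frac{2\gamma}{D+d}},\;n^{-\frac{3\gamma}{2D+d}}\Big\},
\qquad
\kappa\coloneqq\begin{cases}0,&s\ne4\gamma,\\1/4,&s=4\gamma,\ \gamma\in\N,\\3/4,&s=4\gamma,\ \gamma\notin\N.\end{cases}
\end{equation}
Note that $n^{-1/2}\le\eps\le1$.

\subsection{Choice of kernel}

Fix a compactly supported orthogonal tensor wavelet basis of $L^2(\R^s)$ of class $C^{\lceil\gamma\rceil+1}$. It is indexed by the dyadic cubes $Q$ of side $\ell_Q=2^{-j}$, where $j\ge0$ is called the level of $Q$. Each cube carries a set $\Psi_Q$ of at most $2^s$ basis functions, which includes the scaling function when $j=0$. We normalize them by $\int\psi^2=|Q|$, so that they are uniformly bounded.

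For a fixed $L\ge1$, the functions in $\Psi_Q$ are supported in the closed concentric cube $Q^*$ of side $L\ell_Q$. We write $Q^{**}=A_Q\times B_Q\subset\R^D\times\R^d$ for the closed concentric cube of side $3L\ell_Q$, and $y_Q$ for the centre of $B_Q$.

We use a coarser resolution in the tails. Let $\cQ$ be the finite set of cubes for which $Q^*$ meets $[0,1]^D\times\R^d$ and
\begin{equation}\label{eq:cubes}
\ell_Q^\gamma\ge\eps\langle y_Q\rangle^{q/3}.
\end{equation}
Their levels are at most $J\coloneqq\lfloor\gamma^{-1}\log_2(1/\eps)\rfloor\lesssim\log n$. For $0\le j\le J$ let
\[
\lambda_j\coloneqq\begin{cases}1,&\gamma\in\N,\\(1+j)^{-2}+(1+J-j)^{-2}+(1+J)^{-1},&\gamma\notin\N.\end{cases}
\]
Let $\hat\pi$ be the empirical distribution of the first $n_0=\lfloor n/2\rfloor$ predictions. A cube $Q$ of level $j$ receives the weight
\begin{equation}\label{eq:weights}
w_Q\coloneqq\lambda_j^{-1}\,\ell_Q^{2\gamma-s/3}\,\Big(\big(\hat\pi(A_Q)+|A_Q|\big)R(B_Q)\Big)^{-2/3}.
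\end{equation}
With $g(\theta,y)\coloneqq\min\{1,\eps\langle y\rangle^{q/3}\}$, our kernel is
\begin{equation}\label{eq:kernel}
k(x,x')\coloneqq g(x)g(x')+\sum_{Q\in\cQ}w_Q\Big(\one_{Q^*}(x)\one_{Q^*}(x')+\sum_{\psi\in\Psi_Q}\psi(x)\psi(x')\Big).
\end{equation}

The wavelet part is a weighted form of the negative Sobolev norm used by \citet{Tang2023}. The exponent $2/3$ comes from discrete identity testing \citep{Valiant2017}. Using part of the sample to damp heavy cells is the flattening idea of \citet{Diakonikolas2016}. The indicators and the function $g$ let us control the variance and the tails under an arbitrary alternative.

\begin{lemma}\label{lem:dom}
Assume (A1). For every $\nu$ and every value of $\hat\pi$, the kernel \eqref{eq:kernel} satisfies $\CE_\gamma\lesssim\KCE_k+\eps$.
\end{lemma}

For integer $\gamma$, treating the levels separately would cost a factor $\sqrt{\log n}$ in this lemma. We avoid the loss with a Carleson measure estimate, which holds however irregular $\hat\pi$ and $R$ are.

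\subsection{Estimation}

We estimate $\SKCE_k$ from the remaining $n_1=n-n_0$ observations. For $i>n_0$ draw $Z_i\sim p_{\theta_i}$ and put $\xi_i=k((\theta_i,Y_i),\cdot)-k((\theta_i,Z_i),\cdot)$. Given $\hat\pi$, the statistic
\begin{equation}\label{eq:stat}
T_0\coloneqq\frac1{n_1(n_1-1)}\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle_{\mathcal H}
=\frac{\|\sum_i\xi_i\|_{\mathcal H}^2-\sum_i\|\xi_i\|_{\mathcal H}^2}{n_1(n_1-1)}
\end{equation}
is unbiased for $\SKCE_k$. It is the U-statistic of \citet{Widmann2021}, with each integral over a prediction replaced by one draw.

At most $O(\log n)$ of the features in \eqref{eq:kernel} are non-zero at any point. With hash tables, the required weights and the right-hand side of \eqref{eq:stat} are therefore computed in $O(n\log n)$ operations. Here a draw from $p_\theta$, a wavelet evaluation, and an evaluation of $R$ on a cube each count as one operation.

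The fluctuations of $T_0$ are governed by
\[
V_k\coloneqq\iint k^2\,\mathrm d(\nu+\mu)\,\mathrm d(\nu+\mu).
\]

\begin{lemma}\label{lem:var}
Assume (A1). For every $\nu$, the kernel \eqref{eq:kernel} satisfies
\[
V_k\lesssim V_0+n^2\eps^2\,\SKCE_k,
\]
where $V_0\ge0$ is a function of $\hat\pi$ with $\E V_0\lesssim n^2\eps^4$.
\end{lemma}

\subsection{Calibration tests}

We obtain a $p$-value by resampling targets from the model, as in \citet{Broecker2007} and \citet{Lee2023}, while keeping the predictions fixed. Let $\alpha\in(0,1)$ and $S=\lceil2/\alpha\rceil$; any larger $S$ also works. For $t=1,\dots,S$, compute $T_t$ as in \eqref{eq:stat}, with each $Y_i$ replaced by a fresh draw from $p_{\theta_i}$ and with $k$ and $Z_i$ unchanged. We reject calibration if
\begin{equation}\label{eq:test}
\frac{1+\#\{t\ge1:T_t\ge T_0\}}{S+1}\le\alpha.
\end{equation}
The next lemma follows from standard arguments and holds on arbitrary spaces of predictions and targets.

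\begin{lemma}\label{lem:test}
Let $k$ be any deterministic, bounded, measurable kernel with separable RKHS. The test \eqref{eq:test} rejects a calibrated model with probability at most $\alpha$. If $\SKCE_k>0$, it fails to reject with probability at most $32\eta+576\eta^2/\alpha$, where $\eta=V_k^{1/2}/(n_1\SKCE_k)$.
\end{lemma}

We say that a test has level $\alpha$ if it rejects every calibrated $\nu$ with probability at most $\alpha$.

\begin{theorem}\label{thm:main}
Let $\gamma>0$, let $\alpha,\beta>0$ with $\alpha+\beta<1$, and define $\eps_n$ by \eqref{eq:rate}.
\begin{itemize}
\item[(i)] Under (A1) there is $C<\infty$ such that, for every $n\ge4$, the test \eqref{eq:test} with kernel \eqref{eq:kernel} has level $\alpha$ and has power at least $1-\beta$ against every $\nu$ with $\CE_\gamma\ge C\eps_n$.
\item[(ii)] Under (A2) there is $c>0$ such that, for all sufficiently large $n$, every test of level $\alpha$ has power less than $1-\beta$ against some $\nu$ with $\CE_\gamma\ge c\eps_n$. This includes randomized tests with full knowledge of the family $(p_\theta)$.
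\end{itemize}
\end{theorem}

In particular, the rate is $n^{-1/2}$ if and only if $D+d<4\gamma$ and $2D+d\le6\gamma$. The third term of \eqref{eq:rate} exceeds the second exactly when $D>d$, that is, when the prediction has more parameters than the target has coordinates.

\begin{remark}\label{rem:known}
The third term is the price of not knowing the law of the predictions. If $\pi$ is known, use it in place of $\hat\pi$. The terms $k_j''$ in the proof of Lemma~\ref{lem:var} then disappear, and part~(i) holds with the first two terms of \eqref{eq:rate}. These two are necessary even when $\pi$ is known to be uniform on $\Theta_0$ (Appendix~\ref{app:lower}). The same proof applies without a prediction variable ($D=0$). For instance, it gives the radius $O((\log n)^{1/4}n^{-1/2})$ for Wasserstein goodness-of-fit testing on $[0,1]^4$, with no density assumption on the null or the alternative.
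\end{remark}

\section{Alternative approaches}

One could try to estimate $\CE_1$ by the empirical Dudley metric. For $s\ge3$ and bounded support, the standard guarantee for that estimator is of order $n^{-1/s}$ \citep{Sriperumbudur2012}, which is much larger than $\eps_n$.

One could also keep a fixed kernel. \citet[Lemma~2]{Widmann2021} define $\widehat\SKCE_{k,B}$ as the average, over $\lfloor n/B\rfloor$ disjoint blocks of size $B$, of the U-statistics of
\begin{equation}\label{eq:h}
h(x,x')=\langle\xi(x),\xi(x')\rangle_{\mathcal H},\qquad
\xi(\theta,y)=k((\theta,y),\cdot)-\E_{Z\sim p_\theta}k((\theta,Z),\cdot).
\end{equation}
Their tests are based on the limit law of $\sqrt{nB}\,\widehat\SKCE_{k,B}$ for calibrated models. Fixed kernels are known to be suboptimal in goodness-of-fit testing \citep{Balasubramanian2021}, and the Gaussian kernel does not control any power of the Wasserstein distance \citep{Vayer2023}. For calibration we obtain the following.

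\begin{theorem}\label{thm:fixed}
Assume (A2), and let $k$ be a bounded measurable kernel with separable RKHS that does not depend on $n$. There are a calibrated law $\mu$ and laws $\nu_n$ with $\CE_\gamma\gtrsim n^{-\gamma/s}$ with the following property. Samples of size $n$ from $\nu_n$ and $\mu$ can be coupled so that
\begin{equation}\label{eq:fixed}
\max_{2\le B\le n}nB\;\E\Big(\widehat\SKCE{}^{\,\nu_n}_{k,B}-\widehat\SKCE{}^{\,\mu}_{k,B}\Big)^2\longrightarrow0.
\end{equation}
Suppose in addition that $d=1$, that the family contains $\mathcal N(0,1)$, and that $k$ is the product of a kernel on predictions and $e^{-(y-y')^2/2}$. Then the same holds with $\CE_\gamma\gtrsim(\log n)^{-\gamma/2}$.
\end{theorem}

Thus, for any block sizes, the statistic has the same limit law under $\nu_n$ as under $\mu$. If that law is continuous, a test that rejects above its $(1-\alpha)$-quantile has power tending to $\alpha$. When $s>2\gamma$, the ratio $n^{-\gamma/s}/\eps_n$ grows polynomially, so the test of Theorem~\ref{thm:main} rejects these same alternatives with probability tending to one.

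\section{Examples}

Consider normal predictions whose mean and covariance are an injective affine function of $\theta\in[0,1]^D$, with all covariances positive definite. Such families satisfy (A1), (A2) and the hypothesis of Lemma~\ref{lem:dce} (Appendix~\ref{app:dce}). Theorems~\ref{thm:main} and~\ref{thm:fixed} with $\gamma=1$ therefore give the following rates for the distance to calibration.

\begin{center}
\begin{tabular}{lccc}
\toprule
Predicted quantities & $(D,d)$ & Minimax rate & Missed with a fixed kernel\\
\midrule
Scalar mean and variance & $(2,1)$ & $n^{-1/2}$ & $n^{-1/3}$\\
Mean in $\R^2$ & $(2,2)$ & $n^{-1/2}(\log n)^{1/4}$ & $n^{-1/4}$\\
Mean in $\R^d$, $d\ge3$ & $(d,d)$ & $n^{-1/d}$ & $n^{-1/(2d)}$\\
Mean and diagonal covariance, $d\ge2$ & $(2d,d)$ & $n^{-3/(5d)}$ & $n^{-1/(3d)}$\\
Common mean of ten coordinates & $(1,10)$ & $n^{-2/11}$ & $n^{-1/11}$\\
\bottomrule
\end{tabular}
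\end{center}

The last row is the synthetic model of \citet[Appendix~A.2]{Widmann2021}.

\section{Conclusion}

We determined the minimax rate of calibration testing for regression models under all H\"older calibration errors. A kernel test attains it in near-linear time and is valid in finite samples, provided that the kernel is fitted to the sample size and the predictions.

The optimality result requires Euclidean targets, finitely many parameters, and assumptions (A1) and (A2). The test takes $\gamma$ as an input. We have not optimized the constants, which grow quickly with the dimension, and we have not evaluated the test numerically. Adaptation to $\gamma$ and to the intrinsic dimension of the predictions is left open.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Theory}

\subsection{General setting}

For $\psi\in\Psi_Q$ let $f_\psi=|Q|^{-1}\int f\psi$. We use the following standard properties of the basis \citep[Chapters~3 and~6]{Meyer1992}. Here $H^\gamma$ is the $L^2$ Sobolev space.
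\begin{itemize}
\item[(W1)] If $f\in\cF_\gamma$, then $|f_\psi|\lesssim\ell_Q^\gamma$ and $f=\sum f_\psi\psi$ pointwise. Conversely, if $\gamma\notin\N$, every wavelet series with coefficients bounded by $\ell_Q^\gamma$ belongs to a fixed multiple of $\cF_\gamma$.
\item[(W2)] $\|f\|^2_{H^\gamma}\asymp\sum_Q\sum_{\psi\in\Psi_Q}f_\psi^2\,\ell_Q^{-2\gamma}|Q|$.
\item[(W3)] Apart from the scaling functions, the basis is orthogonal to polynomials of degree at most $\lceil\gamma\rceil$.
\end{itemize}
At each level the cubes $Q^{**}$ have bounded overlap. If $Q\subset U$ are dyadic, then $Q^*\subset U^*$ and $Q^{**}\subset U^{**}$.

The cube $\Omega=[-3L,3L+1]^D$ contains $A_Q$ for every $Q\in\cQ$. Put
\[
m\coloneqq\pi\otimes R,\qquad\hat m\coloneqq(\hat\pi+\mathrm{Leb}|_\Omega)\otimes R.
\]
Then $\mu\le m$ by (A1), and $w_Q=\lambda_j^{-1}\ell_Q^{2\gamma-s/3}\hat m(Q^{**})^{-2/3}$.

\begin{lemma}\label{lem:max}
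Assume (A1), let $m'\in\{m,\hat m\}$, and define $\cM(x)=\sup_{Q\ni x}m'(Q^{**})/|Q|$, where $Q$ ranges over dyadic cubes of side at most $1$. Then $\int\cM^{2/3}\,\mathrm dx\lesssim1$. In particular,
\begin{equation}\label{eq:twothirds}
\sum_{Q\text{ of level }j}m'(Q^{**})^{2/3}\lesssim2^{js/3}.
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ be a dyadic unit cube. On $U$, the function $\cM$ is at most a constant times the Hardy--Littlewood maximal function of $m'|_{U^{**}}$. The weak-type inequality for finite measures \citep[Chapter~I]{Stein1993} gives
\[
|\{x\in U:\cM(x)>t\}|\lesssim\min\{1,m'(U^{**})/t\}.
\]
Integrating against $t^{-1/3}\mathrm dt$ yields $\int_U\cM^{2/3}\lesssim m'(U^{**})^{2/3}$. By (A1), the sum over $U$ is at most a constant times $\sum_{z\in\mathbb Z^d}\langle z\rangle^{-2q/3}$, which is finite. Finally, $2^{-js/3}$ times the sum in \eqref{eq:twothirds} equals $\sum_Q|Q|(m'(Q^{**})/|Q|)^{2/3}\le\int\cM^{2/3}$.
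\end{proof}

The next lemma is a classical Carleson estimate, whose short proof we include.

\begin{lemma}\label{lem:carleson}
For $f\in\cF_\gamma$ put $a_Q=\ell_Q^{-2\gamma}\sum_{\psi\in\Psi_Q}f_\psi^2$. If $\gamma\in\N$, then $\sum_{Q\subset U}a_Q|Q|\lesssim|U|$ for every dyadic cube $U$ of side at most $1$.
\end{lemma}

\begin{proof}
Let $T$ be the Taylor polynomial of $f$ of degree $\gamma-1$ at the centre of $U$. Let $\chi$ be a smooth function that equals $1$ on $U^*$, is supported in $U^{**}$, and has derivatives of order $i$ of size $O(\ell_U^{-i})$. On $U^{**}$, the weak derivatives of $f-T$ of order $i\le\gamma$ are $O(\ell_U^{\gamma-i})$. Hence $\|\chi(f-T)\|^2_{H^\gamma}\lesssim|U|$.

By (W3), $f$ and $\chi(f-T)$ have the same coefficients on all $Q\subset U$, except for the scaling function of $U$ when $\ell_U=1$. That coefficient of $f$ is $O(1)$. Now apply (W2).
\end{proof}

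\subsection{Kernel calibration error}

From \eqref{eq:kernel} we have
\begin{equation}\label{eq:skce}
\SKCE_k=(\Delta g)^2+\sum_{Q\in\cQ}w_Q\Big(\Delta(Q^*)^2+\sum_{\psi\in\Psi_Q}(\Delta\psi)^2\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Let $f\in\cF_\gamma$ and $\tilde f=\sum_{Q\in\cQ}\sum_{\psi\in\Psi_Q}f_\psi\psi$. Take $x=(\theta,y)\in[0,1]^D\times\R^d$. A cube $Q\notin\cQ$ with $x\in Q^*$ violates \eqref{eq:cubes} and has $\langle y_Q\rangle\asymp\langle y\rangle$, so $\ell_Q^\gamma\lesssim g(x)$. There are $O(1)$ such cubes per level. By (W1) and a geometric sum, $|f-\tilde f|(x)\lesssim g(x)$.

By (A1), $\mu g\le\eps\int\langle y\rangle^{q/3}\mathrm dR\lesssim\eps$. By \eqref{eq:skce}, $\nu g\le\mu g+\KCE_k$. Therefore
\[
|\Delta(f-\tilde f)|\lesssim\eps+\KCE_k.
\]

Put $u_Q=(\hat m(Q^{**})/|Q|)^{2/3}$, and write $j(Q)$ for the level of $Q$. The Cauchy--Schwarz inequality and \eqref{eq:skce} give
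\[
(\Delta\tilde f)^2\le\SKCE_k\sum_{Q\in\cQ}w_Q^{-1}\sum_{\psi\in\Psi_Q}f_\psi^2
=\SKCE_k\sum_{Q\in\cQ}\lambda_{j(Q)}\,a_Q|Q|\,u_Q.
\]
It remains to bound the last sum by a constant. Let $\cM$ be the maximal function of Lemma~\ref{lem:max} for $\hat m$.

Suppose $\gamma\notin\N$. Since $a_Q\lesssim1$, level $j$ contributes at most a constant times $\lambda_j\int\cM^{2/3}\lesssim\lambda_j$. Moreover $\sum_j\lambda_j\lesssim1$.

Suppose $\gamma\in\N$, so that $\lambda_j=1$. For $t>0$, the maximal cubes among $\{Q\in\cQ:u_Q>t\}$ are disjoint and contained in $\{\cM^{2/3}>t\}$. We apply Lemma~\ref{lem:carleson} to each of them and obtain
\[
\sum_{Q\in\cQ}a_Q|Q|u_Q=\int_0^\infty\sum_{Q\in\cQ:\,u_Q>t}a_Q|Q|\,\mathrm dt
\lesssim\int_0^\infty|\{\cM^{2/3}>t\}|\,\mathrm dt=\int\cM^{2/3}\lesssim1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $\tau_j=\lambda_j^{-1}2^{j(s/2-2\gamma)}$. We first show that
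\begin{equation}\label{eq:sums}
\sum_{j=0}^J\tau_j^2\lesssim n^2\eps^4
\qquad\text{and}\qquad
\frac1n\Big(\sum_{j=0}^J\tau_j2^{jD/2}\Big)^2\lesssim n^2\eps^4.
\end{equation}
We have $n^2\eps^4\ge1$, $2^J\le\eps^{-1/\gamma}$, and $\lambda_j^{-1}\le\min\{(1+j)^2,(1+J-j)^2,1+J\}$.

If $s<4\gamma$, the first sum is $O(1)$. If $s>4\gamma$, it is at most a constant times $2^{J(s-4\gamma)}\le\eps^{4-s/\gamma}\le n^2\eps^4$. If $s=4\gamma$, it is at most $(1+J)^{4\kappa}\lesssim n^2\eps^4$.

If $2D+d>4\gamma$, the second expression is at most a constant times $n^{-1}\eps^{4-(2D+d)/\gamma}\le n^2\eps^4$. Otherwise it is at most $(1+J)^4/n\lesssim1$. This proves \eqref{eq:sums}.

\emph{Splitting the second moment.} Write $Q'\preceq Q$ if $Q,Q'\in\cQ$, $\ell_{Q'}\le\ell_Q$, and $Q^*$ meets $Q'^*$. In that case $Q'^*\subset Q^{**}\cap Q'^{**}$. Since $\nu+\mu=2\mu+\Delta$,
\[
(\nu+\mu)(Q^*\cap Q'^*)\le(\nu+\mu)(Q'^*)\le2m(Q^{**}\cap Q'^{**})+|\Delta(Q'^*)|.
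\]
Also $|k(x,x')|\lesssim1+\sum_Qw_Q\one_{Q^*}(x)\one_{Q^*}(x')$. Squaring and integrating gives $V_k\lesssim V_0+V_1$, where
\[
V_0\coloneqq1+\sum_{Q,Q'\in\cQ}w_Qw_{Q'}\,m(Q^{**}\cap Q'^{**})^2,
\qquad
V_1\coloneqq\sum_{Q'\preceq Q}w_Qw_{Q'}\,\Delta(Q'^*)^2.
\]

\emph{The term $V_1$.} Since $R\ge\langle y\rangle^{-q}\mathrm dy$, we have $\hat m(Q^{**})\gtrsim\ell_Q^s\langle y_Q\rangle^{-q}$. By \eqref{eq:cubes} and $\lambda_j\le3$, a cube of level $j$ satisfies
\[
w_Q\lesssim\lambda_j^{-1}\ell_Q^{2\gamma-s}\langle y_Q\rangle^{2q/3}\le\lambda_j^{-1}\ell_Q^{4\gamma-s}\eps^{-2}\lesssim\tau_j^2\eps^{-2}.
\]
For each $Q'$ there are $O(1)$ cubes $Q\succeq Q'$ per level. By \eqref{eq:skce} and \eqref{eq:sums},
\[
V_1\lesssim\eps^{-2}\sum_j\tau_j^2\;\SKCE_k\lesssim n^2\eps^2\,\SKCE_k.
\]

\emph{The term $V_0$.} Cubes with $\pi(A_Q)=0$ contribute nothing, so we omit them. For the others, Chebyshev's inequality gives $\Prob(\hat\pi(A_Q)<\pi(A_Q)/2)\le4/(n_0\pi(A_Q))$. On this event we use $|A_Q|\ge\ell_Q^D$ in \eqref{eq:weights}. It follows that $(\E w_Q^2)^{1/2}\lesssim w_Q'+w_Q''$, with
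\[
w_Q'=\lambda_j^{-1}\ell_Q^{2\gamma-s/3}m(Q^{**})^{-2/3},
\qquad
w_Q''=\lambda_j^{-1}\ell_Q^{2\gamma-s/3-2D/3}\big(n\pi(A_Q)\big)^{-1/2}R(B_Q)^{-2/3}.
\]
Let $k_j'=\sum_Qw_Q'\one_{Q^{**}\times Q^{**}}$, where the sum is over the cubes of level $j$, and define $k_j''$ in the same way. Norms and inner products below are those of $L^2(m\otimes m)$. The Cauchy--Schwarz inequality, applied to each $\E w_Qw_{Q'}$, gives
\begin{equation}\label{eq:v0}
\E V_0\lesssim1+\Big\|\sum_j(k_j'+k_j'')\Big\|^2\lesssim1+\Big\|\sum_jk_j'\Big\|^2+\Big(\sum_j\|k_j''\|\Big)^2.
\end{equation}

Let $Q$ and $Q'$ have levels $i\le j$, and put $I=Q^{**}\cap Q'^{**}$. Then
\[
m(Q^{**})^{-2/3}m(Q'^{**})^{-2/3}m(I)^2\le m(Q^{**})^{-1/3}m(I).
\]
By bounded overlap, the sum of the right-hand side over $Q'$ is $O(m(Q^{**})^{2/3})$. Summing over $Q$ with \eqref{eq:twothirds} gives
\[
\langle k_i',k_j'\rangle\lesssim\lambda_i^{-1}\lambda_j^{-1}2^{(i+j)(s/3-2\gamma)}2^{is/3}=\tau_i\tau_j2^{-(j-i)s/6}.
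\]
Hence $\|\sum_jk_j'\|^2\lesssim\sum_j\tau_j^2$.

At level $j$, the sum of $\pi(A)$ over the distinct cubes $A=A_Q$ is $O(1)$. The sum of $R(B)^{2/3}$ over the distinct cubes $B=B_Q$ is $O(2^{jd/3})$. To see the latter, apply H\"older's inequality to the $2^{jd}$ cubes centred in each unit cube, and then use (A1). By bounded overlap,
\[
\|k_j''\|^2\lesssim\sum_Q(w_Q'')^2m(Q^{**})^2
=\frac{2^{j(2s/3+4D/3-4\gamma)}}{n\lambda_j^2}\sum_Q\pi(A_Q)R(B_Q)^{2/3}
\lesssim\frac{\tau_j^22^{jD}}n,
\]
because $2s/3+4D/3+d/3=s+D$. Now \eqref{eq:v0} and \eqref{eq:sums} give $\E V_0\lesssim n^2\eps^4$.
\end{proof}

\subsection{Calibration tests}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
For a calibrated model, $T_0,\dots,T_S$ are i.i.d.\ given all $\theta_i$ and $Z_i$. So the left-hand side of \eqref{eq:test} is a valid $p$-value.

For the power, let $\xi,\xi'$ be independent copies of $\xi_i$ and let $\bar\xi=\E\xi$, so that $\|\bar\xi\|^2=\SKCE_k$. Expanding $\langle\xi,\xi'\rangle$ into four kernel values shows that $\E\langle\xi,\xi'\rangle^2\le4V_k$. Moreover,
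\[
\E\langle\xi,\bar\xi\rangle^2=\langle\E(\xi\otimes\xi),\bar\xi\otimes\bar\xi\rangle\le\big(\E\langle\xi,\xi'\rangle^2\big)^{1/2}\|\bar\xi\|^2\le2V_k^{1/2}\SKCE_k.
\]
The variance of a U-statistic of order two is $\binom{n_1}2^{-1}(2(n_1-2)\zeta_1+\zeta_2)$, where $\zeta_1$ and $\zeta_2$ are the variances of its first projection and of its kernel \citep{Hoeffding1948}. Thus $\operatorname{Var}T_0\le(8\eta+16\eta^2)\SKCE_k^2$, and
\[
\Prob(T_0\le\SKCE_k/2)\le32\eta+64\eta^2.
\]

For $t\ge1$, the U-statistic $T_t$ has mean zero, $\zeta_1=0$ and $\zeta_2\le16V_k$. Hence $\Prob(T_t\ge\SKCE_k/2)\le256\eta^2$. Suppose that $T_0>\SKCE_k/2$ and the test does not reject. Then more than $\alpha(S+1)-1\ge\alpha(S+1)/2$ of these $S$ events occur. By Markov's inequality, this has probability at most $512\eta^2/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We apply Lemma~\ref{lem:test} conditionally on the first $n_0$ observations. This gives the level.

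Let $C'\ge1$. By Lemma~\ref{lem:dom}, if $C$ is large enough, then $\CE_\gamma\ge C\eps$ implies $\SKCE_k\ge C'\eps^2$ for every $\hat\pi$. With probability at least $1-\beta/2$ we have $V_0\le2\E V_0/\beta$. On this event, Lemma~\ref{lem:var} gives
\[
\eta^2\lesssim\frac{\eps^4}{\beta\,\SKCE_k^2}+\frac{\eps^2}{\SKCE_k}\le\frac1{\beta C'^2}+\frac1{C'}.
\]
Choose $C'$ so large that $32\eta+576\eta^2/\alpha\le\beta/2$.
\end{proof}

\section{Lower bounds}\label{app:lower}

We prove Theorem~\ref{thm:main}(ii) separately for each term of \eqref{eq:rate}.

\subsection{Reduction to uniform predictions}

An affine rescaling changes $\CE_\gamma$ by at most constant factors, so we assume that $\Theta_0\times\mathcal Y_0=[0,1]^s$. Consider a probability density on $[0,1]^s$ of the form $v(\theta)+G(\theta,y)$, where $\int G(\theta,y)\,\mathrm dy=0$ for all $\theta$. Given a draw $(\theta,y)$ from it, keep $y$ with probability $c_0$. Otherwise replace $y$ by a draw from $(p_\theta-c_0\mathrm{Unif}(\mathcal Y_0))/(1-c_0)$. The resulting law has $\Delta=c_0G\,\mathrm dx$, and therefore
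\[
\CE_\gamma=c_0\|G\|_*,\qquad\|G\|_*\coloneqq\sup_{f\in\cF_\gamma}\int fG.
\]

Fix $\delta>0$ with $(\alpha+\delta)/(1-\delta)<1-\beta$. It suffices to construct two priors on such densities with three properties:
\begin{itemize}
\item under the first prior, $G=0$;
\item under the second prior, with probability at least $1-\delta$, $\|G\|_*$ is at least a constant times the claimed rate;
\item the two mixture laws of $n$ observations are within total variation distance $\delta$.
\end{itemize}
Indeed, the randomization above does not increase total variation. A test of level $\alpha$ thus has average power at most $\alpha+\delta$ under the second prior. Its power against one of the separated alternatives is then at most $(\alpha+\delta)/(1-\delta)$.

Below, $\sigma$ and $\sigma'$ are independent families of independent uniform signs, and $c>0$ is a small constant that depends on $\delta$. Fix a smooth $\varphi\ne0$ with support in $(0,1)^s$, $|\varphi|\le1$ and $\int\varphi(\theta,y)\,\mathrm dy=0$. Let $\varphi_Q$ be its copy on the dyadic cube $Q$, with the same amplitude, and put
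\[
G^j_\sigma\coloneqq\sum_{Q\subset[0,1]^s\text{ of level }j}\sigma_Q\varphi_Q.
\]
The derivatives of $G_\sigma^j$ of order $i$ are $O(2^{ji})$, so $2^{-j\gamma}G_\sigma^j$ lies in a fixed multiple of $\cF_\gamma$. Using it as the test function gives
\begin{equation}\label{eq:bump}
\|G^j_\sigma\|_*\gtrsim2^{-j\gamma}.
\end{equation}

\subsection{Perturbations at one scale}

Here and in the next subsection $v=1$. We use the standard mixture bound \citep{Ingster2003}. If $G=\sum_a\sigma_ag_a$, where the $g_a$ are orthogonal with mean zero and $|G|\le1$, then the $\chi^2$ divergence between the two laws of the sample satisfies
\begin{equation}\label{eq:ingster}
1+\chi^2=\E\Big(1+\sum_a\sigma_a\sigma_a'\|g_a\|_2^2\Big)^n\le\exp\Big(\frac{n^2}2\sum_a\|g_a\|_2^4\Big).
\end{equation}

For $G=cn^{-1/2}G^0_\sigma$ the exponent is at most $c^4$, and \eqref{eq:bump} gives the rate $n^{-1/2}$. Next take $G=G^j_\sigma$, where $j$ is minimal with $n^2\le c2^{js}$. The exponent is at most $c$, and \eqref{eq:bump} gives the rate $n^{-2\gamma/s}$.

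\subsection{The critical dimension}

Let $s=4\gamma$. Let $\psi_Q\in\Psi_Q$ be the product of mother wavelets in all coordinates, so that $\int\psi_Q\,\mathrm dy=0$. Choose a constant $j_0$ such that, at each level $j\ge j_0$, the cubes with $Q^*\subset[0,1]^s$ have total volume at least $1/2$. Call these cubes admissible if $j_0\le j\le(\log_2n)/(2\gamma)$. The number $J'$ of such levels is of order $\log n$. Put
\[
t=c\,n^{-1/2}J'^{-1/4},\qquad G=t\sum_{Q\text{ admissible}}\sigma_Q\ell_Q^{-\gamma}\psi_Q.
\]
A geometric sum gives $|G|\lesssim c$. The exponent in \eqref{eq:ingster} is at most $n^2t^4\sum_j2^{j(4\gamma-s)}=c^4$. It remains to bound $\|G\|_*$ from below for each $\sigma$.

For a set $\mathcal G$ of admissible cubes and $a>0$, let $f=a\sum_{Q\in\mathcal G}\sigma_Q\ell_Q^\gamma\psi_Q$. By orthogonality,
\begin{equation}\label{eq:witness}
\int fG=at\sum_{Q\in\mathcal G}|Q|.
\end{equation}
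If $\gamma\notin\N$, take all admissible cubes and a small constant $a$. Then $f\in\cF_\gamma$ by (W1), and $\|G\|_*\gtrsim tJ'\asymp(\log n)^{3/4}n^{-1/2}$.

If $\gamma\in\N$, we use a stopping argument modelled on \citet{Ajtai1984}. Let $a=c'J'^{-1/2}$ with a small constant $c'$, and let $\nabla^\gamma$ denote the vector of partial derivatives of order $\gamma$. We choose $\mathcal G$ level by level. Let $f_j$ be the part of $f$ up to level $j$, with $f_{j_0-1}=0$. An admissible cube $Q$ of level $j$ is put in $\mathcal G$ if $|\nabla^\gamma f_{j-1}|\le1$ on $Q^*$, and is discarded otherwise.

The derivatives of $f_j-f_{j-1}$ of order $i\le\gamma+1$ are $O(a2^{j(i-\gamma)})$. Hence the derivatives of $f$ of order less than $\gamma$ are $O(1)$. For a point $x$, let $j$ be the last level at which $x\in Q^*$ for some $Q\in\mathcal G$. Then $|\nabla^\gamma f(x)|=|\nabla^\gamma f_j(x)|\le1+O(a)$. If there is no such level, then $\nabla^\gamma f(x)=0$. So $f$ lies in a fixed multiple of $\cF_\gamma$.

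The function $\nabla^\gamma f_{j-1}$ has Lipschitz constant $O(a2^j)$. For small $c'$ it therefore varies by at most $1/2$ on each $Q^*$ of level $j$. Thus $|\nabla^\gamma f_{j-1}|\ge1/2$ on every discarded cube of that level. By (W2), the total volume of these cubes is at most
\[
4\int|\nabla^\gamma f_{j-1}|^2\lesssim a^2J'=c'^2.
\]
For small $c'$ this is at most $1/4$, so $\sum_{Q\in\mathcal G}|Q|\ge J'/4$. By \eqref{eq:witness}, $\|G\|_*\gtrsim tJ'^{1/2}\asymp(\log n)^{1/4}n^{-1/2}$.

\subsection{Unknown distribution of the predictions}

We may assume $D>d$, since otherwise the third term of \eqref{eq:rate} is at most the second. We hide the miscalibration among a random set of frequent predictions. This adapts the constructions with heavy and light elements of \citet{Batu2013} and \citet{Diakonikolas2016}.

Let $N=2^{jD}$ and $M=2^{jd}$, where $j$ is minimal with $(2n)^3\le cN^2M$. Then $2^{-j\gamma}\gtrsim n^{-3\gamma/(2D+d)}$. Put $\rho=2n/N$. Since $\rho^3\le cM/N\le c$, we may assume $\rho\le1/2$.

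For each of the $N$ dyadic cubes $A\subset[0,1]^D$ of level $j$, draw $H_A\sim\mathrm{Ber}(\rho)$ independently. Consider the intensity
\[
2n\big(1+G(\theta,y)\big)+NH_A,\qquad(\theta,y)\in A\times[0,1]^d,
\]
with $G=0$ for the first prior and $G=G^j_\sigma$ for the second. Our densities are these intensities divided by their total mass $2n+\sum_AH_A$. By Markov's inequality, $\sum_AH_A\le2n/\delta$ with probability at least $1-\delta$. On this event the normalization multiplies $G$ by at least $\delta/2$, so \eqref{eq:bump} gives the required separation.

A Poisson process with this intensity has fewer than $n$ points with probability at most $2/n$. Otherwise, $n$ of its points chosen at random form an i.i.d.\ sample from the normalized density. It therefore suffices to show that the two mixtures of Poisson processes are close. Under both mixtures, the restrictions to the $N$ slabs $A\times[0,1]^d$ are independent.

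Rescale one slab to unit volume, so that its intensity is $\rho(1+G)+H_A$. Let
\[
a_l=(1-\rho)e^{-\rho}\frac{\rho^l}{l!},\qquad
b_l=\rho\,e^{-1-\rho}\frac{(1+\rho)^l}{l!},\qquad
\Lambda_l(u)=\E_\sigma\prod_{i=1}^l\big(1+uG^j_\sigma(x_i)\big).
\]
The density of observing $l$ points $x_1,\dots,x_l$, in random order, is $a_l+b_l$ under the first mixture. Under the second it is $a_l\Lambda_l(1)+b_l\Lambda_l(\rho/(1+\rho))$.

Let $\Gamma=\|\varphi\|_2^2M^{-1}\sum_Q\sigma_Q\sigma_Q'$, where the sum is over the $M$ cubes of the slab. Then $|\Gamma|\le1$, $\E\Gamma=0$ and $\E\Gamma^2\le1/M$. For $0\le u\le1$, the binomial theorem gives
\[
\int(\Lambda_l(u)-1)^2=\E(1+u^2\Gamma)^l-1\le\frac{2^lu^4}M\,\one\{l\ge2\}.
\]
We have $a_l^2/b_l\le e^2\rho^{2l-1}/l!$ and $\sum_l2^lb_l\lesssim\rho$. So the divergence for one slab satisfies
\[
\chi^2\le\frac2M\sum_{l\ge2}2^l\Big(\frac{a_l^2}{b_l}+b_l\rho^4\Big)\lesssim\frac{\rho^3}M.
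\]
Since $N\rho^3/M\le c$, the divergence for all slabs together is at most $e^{O(c)}-1$. For small $c$ and large $n$, the two laws of the sample are within total variation distance $\delta$. This completes the proof of Theorem~\ref{thm:main}(ii).\qed

\section{Fixed kernels}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
In this proof, constants in upper bounds may depend on $\sup|k|$. The map $\xi$ in \eqref{eq:h} is bounded. It satisfies $\mu\xi=0$ for calibrated $\mu$, and $\SKCE_k(\nu_n)=\|\nu_n\xi\|^2$. We claim that \eqref{eq:fixed} holds if there are couplings $(U,U')$ of $\nu_n$ and $\mu$ with
\begin{equation}\label{eq:coupling}
n\,\SKCE_k(\nu_n)\to0\qquad\text{and}\qquad\E\|\xi(U)-\xi(U')\|^2\to0.
\end{equation}

Take $n$ independent copies of the coupling. The difference in \eqref{eq:fixed} is a block average of U-statistics with kernel $h(U_1,U_2)-h(U_1',U_2')$. This kernel has mean $\SKCE_k(\nu_n)$ and second moment $O(\E\|\xi(U)-\xi(U')\|^2)$. Its first projection is $\langle\xi(U_1),\nu_n\xi\rangle$, which has second moment $O(\SKCE_k(\nu_n))$. By the variance formula for U-statistics and $B\lfloor n/B\rfloor\ge n/2$, the mean square of the difference is at most a constant times
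\[
\SKCE_k(\nu_n)^2+\frac{\SKCE_k(\nu_n)}n+\frac{\E\|\xi(U)-\xi(U')\|^2}{nB}.
\]
Multiplying by $nB\le n^2$ proves the claim.

For the first assertion, use the notation of Appendix~\ref{app:lower}. Let $\mu$ be calibrated with $\theta$ uniform on $\Theta_0$, and let $j$ be minimal with $2^{js}\ge n$. Let $\xi^{(j)}$ be the function that replaces $\xi$ by its Lebesgue average on each cube of level $j$. Dyadic step functions are dense in $L^2([0,1]^s;\mathcal H)$, so
\[
e_n\coloneqq\int_{[0,1]^s}\|\xi-\xi^{(j)}\|^2\,\mathrm dx\to0.
\]
By (A2), $\mu+c_0G_\sigma^j\,\mathrm dx$ is a probability law with the same first marginal as $\mu$. By \eqref{eq:bump} it has $\CE_\gamma\gtrsim n^{-\gamma/s}$. The average of its SKCE over $\sigma$ is
\[
c_0^2\sum_Q\Big\|\int\varphi_Q\,(\xi-\xi^{(j)})\Big\|^2\le2^{-js}e_n\le e_n/n.
\]
Let $\nu_n$ correspond to signs for which the SKCE is at most this average.

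The laws $\nu_n$ and $\mu$ agree outside $[0,1]^s$ and give equal mass to each cube of level $j$. Couple them by leaving their common part in place and moving the remaining mass within each cube. Then
\[
\E\|\xi(U)-\xi(U')\|^2\le2\int\|\xi-\xi^{(j)}\|^2\,|G_\sigma^j|\le2e_n,
\]
which gives \eqref{eq:coupling}.

For the second assertion, let every prediction be $\mathcal N(0,1)$, with density $\phi$. Under $\nu_n$ let $Y$ have density $\phi(y)(1+\sin\omega y)$, where $\omega=\sqrt{6\log n}$. The test function $\omega^{-\gamma}\sin\omega y$ shows that $\CE_\gamma\gtrsim\omega^{-\gamma}$. The Fourier representation of the Gaussian kernel gives
\[
\SKCE_k(\nu_n)\lesssim\int\big(e^{-(t-\omega)^2}+e^{-(t+\omega)^2}\big)e^{-t^2/2}\,\mathrm dt\lesssim e^{-\omega^2/3}=n^{-2}.
\]
By the Riemann--Lebesgue lemma, $\nu_n$ converges weakly to the calibrated law $\mu$. Since $\xi$ is bounded and continuous in $y$, the quantile coupling satisfies \eqref{eq:coupling}.
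\end{proof}

\section{Distance to calibration}\label{app:dce}

\begin{proof}[Proof of Lemma~\ref{lem:dce}]
Every function that is $1$-Lipschitz for $\min\{1,|x-x'|\}$ lies in $\cF_1$ after subtracting a constant. By Kantorovich--Rubinstein duality, there is a coupling of $(\theta,Y)\sim\nu$ and $(\theta',Z)\sim\mu$ with
\[
\E\min\{1,|(\theta,Y)-(\theta',Z)|\}\le\CE_1.
\]
Let $P'$ be the conditional law of $Y$ given $\theta'$. It satisfies $\Prob(Y\in\cdot\mid P')=P'$ by the tower property. Given $\theta'$, the pair $(Y,Z)$ couples $P'$ and $p_{\theta'}$. Since $\Theta$ is bounded,
\[
\mathrm{dCE}\le\E W(p_\theta,p_{\theta'})+\E\min\{1,|Y-Z|\}\lesssim\CE_1.
\]

Conversely, let $f\in\cF_1$. For a constant $C$, the map $(p_\theta,y)\mapsto f(\theta,y)$ is $C$-Lipschitz for the metric $W(p,p')+\min\{1,|y-y'|\}$. By McShane's extension theorem it extends, with the same constant, to a function $\bar f(p,y)$ defined for all distributions $p$. The function $F(p,y)=\bar f(p,y)-\int\bar f(p,z)\,p(\mathrm dz)$ is then $3C$-Lipschitz in $p$. Every $P'$ in the definition of $\mathrm{dCE}$ satisfies $\E F(P',Y)=0$. Hence
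\[
|\Delta f|=|\E F(P_X,Y)-\E F(P',Y)|\le3C\,\E W(P_X,P').\qedhere
\]
\end{proof}

\subsection{Normal distributions}

Let $p_\theta=\mathcal N(b_\theta,\Sigma_\theta)$, where $\theta\mapsto(b_\theta,\Sigma_\theta)$ is affine and injective on $[0,1]^D$ and every $\Sigma_\theta$ is positive definite. By compactness, the densities are bounded above by $Ce^{-c|y|^2}$ and are bounded away from zero on the unit cube. This gives (A1) and (A2).

Coupling the distributions through $b_\theta+\Sigma_\theta^{1/2}\zeta$, with $\zeta$ standard normal, gives $W(p_\theta,p_{\theta'})\lesssim|\theta-\theta'|$. For the reverse bound, note that the characteristic function at a fixed $t$ is Lipschitz with respect to $W$. For small $t$ it stays within $1/2$ of $1$ for all $\theta$. Its logarithm $\mathrm it^{\mathsf T}b_\theta-t^{\mathsf T}\Sigma_\theta t/2$ is therefore also Lipschitz with respect to $W$. Finitely many such $t$ determine $(b_\theta,\Sigma_\theta)$ linearly, so $|\theta-\theta'|\lesssim W(p_\theta,p_{\theta'})$.

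\end{document}
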